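# Dating an epidemic change in integer-valued time series: inconsistency and an arcsine law

Claude

*Autonomous unpublished manuscript*

**Abstract**: The epidemic change-point test of Diop and Kengne compares Poisson quasi-maximum likelihood estimators (QMLEs) on three consecutive segments, and the point where the statistic peaks is used to date the epidemic. We ask whether these dates are right. For a scalar parameter, they are consistent at all positions of the epidemic if and only if the parameter behaves like a mean when the two regimes are pooled. In the Poisson INARCH(1) model, every rise of the autoregressive coefficient is misdated if it occupies a small enough fraction of the sample. Under a curvature condition, we obtain the limit distribution of the error: the estimated period is too long, and the share of the excess that precedes the true onset follows the arcsine law. For an epidemic of $m$ observations out of $n$, with $\sqrt n\ll m\ll n$, the error has exact order $\max(n^2/m^2,\sqrt{nm})$. Beyond $m=n^{3/5}$, a longer epidemic is therefore dated less accurately.

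## 1 Introduction

An epidemic change is a temporary one: a parameter leaves its value at an unknown time and later returns to it. Once a test has detected such an episode, one wants to know when it began and when it ended. The usual practice is to read both dates off the maximizer of the test statistic. This paper examines that practice for the following class of count time series, where $\theta$ belongs to a compact set $\Theta\subset\mathbb R^d$.

**Class $\mathcal{OD}(f_\theta)$**: An $\mathbb N_0$-valued process $\{Y_t,\,t\in\mathbb Z\}$ with past $\mathcal F_{t-1}$ is in $\mathcal{OD}(f_\theta)$ if
$$\mathbb E(Y_t\mid\mathcal F_{t-1})=f_\theta(Y_{t-1},Y_{t-2},\dots)\quad\text{for all }t.\tag{1.1}$$

Diop and Kengne (2021a) built an epidemic test for this class from a linear contrast of three QMLEs. They proposed its maximizer as an estimator of the breakpoints and applied it to hospital admissions. The estimator reappears in Diop and Kengne (2021b) for causal processes. Neither paper studies its asymptotic behavior.

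Firstly, we determine when it is consistent. On a segment containing a proportion $p$ of epidemic observations, the QMLE approaches a value $\vartheta(p)$. The contrast treats $\vartheta$ as affine, which it is for a mean. If $\vartheta$ leaves the baseline faster than linearly, adding non-epidemic observations to the middle segment can increase the statistic.

Secondly, we find what the estimator converges to when it fails. The limiting criterion takes the same value on all windows of a given length that contain the epidemic. Its maximum is then attained on a ridge, along which the noise is a Brownian motion. This gives an arcsine law. We also obtain the limit laws for epidemics of duration $o(n)$, which have a phase transition at duration $n^{3/5}$.

For epidemic changes in a mean, consistency results are given by Hušková (1995), Aston and Kirch (2012) and Bucchia (2014), among others. Zhao *et al.* (2022) expand subsample estimators around the parameter of a mixture to prove that a self-normalized estimator is consistent, and we use the same centering. The closest results concern a single break. Dehling *et al.* (2026) show that the maximizer of a $U$-statistic contrast can be consistent or not according to an eccentricity parameter. Li (2026) points out that the drift of a regression scan need not peak at the break. So the possibility of a misplaced peak is known, as are random limits of argmax estimators when the population criterion has ties (Bai (1997), Ferger (2001)). To our knowledge, the characterization of consistency, the arcsine law and the phase transition proved here are new. The last two rest on the ridge, which requires two breakpoints.

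Section 2 states the assumptions and Section 3 the main results. Section 4 treats two Poisson autoregressions. All proofs are in Section 5.

## 2 Assumptions and Poisson QMLE on mixed segments

We use the following notation:

- $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\Theta$ its supremum over $\Theta$, and $\partial$ the derivative in $\theta$;
- $|x|_M=(x^\top Mx)^{1/2}$ for a positive definite matrix $M$;
- $T_{k,k'}=\{k,\dots,k'\}$ is called a segment, and $|T|$ is the cardinality of a segment or the length of an interval.

For $j=1,2$, let $Y^{(j)}\in\mathcal{OD}(f_{\theta_j^*})$ be stationary and ergodic, with $\delta:=\theta_2^*-\theta_1^*\ne0$. Their joint law is arbitrary. As in Diop and Kengne (2021a), we observe $Y_1,\dots,Y_n$, where
$$Y_t=Y_t^{(j(t))},\qquad j(t)=2\ \text{ if } t_1^*<t\le t_2^*,\qquad j(t)=1\ \text{ otherwise}.$$
The duration of the epidemic is $m=t_2^*-t_1^*$.

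Put $\widehat\lambda_t(\theta)=f_\theta(Y_{t-1},\dots,Y_1,0,\dots)$ and $\widehat\ell_t=Y_t\log\widehat\lambda_t-\widehat\lambda_t$. The QMLE $\widehat\theta(T)$ maximizes $\widehat L(T,\theta)=\sum_{t\in T}\widehat\ell_t(\theta)$ over $\Theta$. Let $\widehat J(T)$ and $\widehat I(T)$ be the averages over $T$ of $\widehat\lambda_t^{-1}\partial\widehat\lambda_t\partial\widehat\lambda_t^\top$ and $\partial\widehat\ell_t\partial\widehat\ell_t^\top$, evaluated at $\widehat\theta(T)$.

Write $\lambda_t^{(j)}$ and $\ell_t^{(j)}$ for the versions of $\widehat\lambda_t$ and $\widehat\ell_t$ computed from the whole trajectory of $Y^{(j)}$, and set $K^{(j)}=\mathbb E\ell_0^{(j)}$. Let $\mathbb E_p$ be the expectation under the mixture of the two regimes with weights $1-p$ and $p$, and set $K_p=(1-p)K^{(1)}+pK^{(2)}$. We consider three assumptions.

**(A)**: $\Theta$ is convex, $f_\theta\ge\underline c>0$, and $\theta\mapsto f_\theta(y)$ is $C^2$. For $i=0,1,2$,
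$$\|\partial^if_\theta(y)-\partial^if_\theta(\tilde y)\|_\Theta\le\sum_{k\ge1}\alpha_k^{(i)}|y_k-\tilde y_k|,$$
where $\sum_k\alpha_k^{(0)}<1$ and $\alpha_k^{(i)}=O(k^{-\nu})$ for some $\nu>3/2$. Both regimes have a finite fifth moment.

**(P)**: For each $p\in[0,1]$, $K_p$ has a unique maximizer $\vartheta(p)$, which is interior to $\Theta$. At this point, $H_p=-\partial^2K_p$ and $I_p=\mathbb E_p[\partial\ell_0\partial\ell_0^\top]$ are positive definite.

**(D)**: For $j=1,2$, let $s_t^{(j)}=\partial\ell_t^{(j)}-\partial K^{(j)}$ and
$$G_N^{(j)}(x,\theta)=N^{-1/2}\sum_{1\le t\le Nx}s_t^{(j)}(\theta),\qquad (x,\theta)\in[0,1]\times\Theta.$$
Then $\sup_N\mathbb E\sup_{x,\theta}\|G_N^{(j)}\|<\infty$. Moreover, $G_N^{(j)}$ converges weakly, in the uniform norm, to a continuous centered Gaussian process $G^{(j)}$ with stationary independent increments in $x$.

Assumption (D) is used because the score at $\vartheta(p)$ is no longer a martingale difference. It holds, for instance, for Poisson INGARCH models.

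**Proposition 2.1.** *Assume (A), with geometrically decreasing $\alpha_k^{(i)}$. If both regimes are conditionally Poisson, then (D) holds.*

From now on, (A), (P) and (D) are in force. By (1.1), $\vartheta(0)=\theta_1^*$ and $\vartheta(1)=\theta_2^*$. By uniqueness and the implicit function theorem, $\vartheta$ is $C^1$. Define
$$g(p)=\vartheta(p)-\theta_1^*,\qquad\rho(p)=\frac{g(p)}p,\qquad r_M(p)=|\rho(p)|_M,\qquad R_M=\max_{[0,1]}r_M,$$
with $\rho(0)=g'(0)$. We always have $R_M\ge r_M(1)=|\delta|_M$.

With $J_p=\mathbb E_p[\lambda_0^{-1}\partial\lambda_0\partial\lambda_0^\top]$ evaluated at $\vartheta(p)$, put
$$\Omega=J_0I_0^{-1}J_0,\qquad M_p=\tfrac23\Omega+\tfrac13J_pI_p^{-1}J_p.$$
Since $J_0=H_0$, these matrices are positive definite. Also, $M_p\to M_0=\Omega$ as $p\to0$.

Some results use a curvature condition, which says that an epidemic observation has most influence on the QMLE when such observations are rare.

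**(S)**: $g$ is $C^2$, $r_\Omega(p)<r_0:=r_\Omega(0)$ for all $p>0$, and $\gamma:=-r_\Omega'(0)/r_0>0$.

## 3 Breakpoint estimator and asymptotic results

We recall the procedure of Diop and Kengne (2021a). Let $u_n,v_n\to\infty$ be integers that are $o(n)$. Let $\widehat\Sigma$ be the average of $\widehat J\,\widehat I^{-1}\widehat J$ over the three segments $T_{1,u_n}$, $T_{u_n+1,n-u_n}$ and $T_{n-u_n+1,n}$. Let $\mathcal T_n$ be the set of integer pairs $(k_1,k_2)$ for which $k_1$, $k_2-k_1$ and $n-k_2$ are all at least $v_n$. Set
$$C_{n,k_1,k_2}=\frac{k_2-k_1}{n^{3/2}}\Big[(n-k_2+k_1)\widehat\theta(T_{k_1+1,k_2})-k_1\widehat\theta(T_{1,k_1})-(n-k_2)\widehat\theta(T_{k_2+1,n})\Big].$$
The test statistic is $\widehat Q_n=\max_{\mathcal T_n}|C_{n,k_1,k_2}|^2_{\widehat\Sigma}$, and $(\widehat t_1,\widehat t_2)$ is any maximizer. We study
$$D_n=(t_1^*-\widehat t_1,\ \widehat t_2-t_2^*),$$
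and call the estimator *consistent* if $D_n=o_P(n)$.

**Assumption B**: $(t_1^*,t_2^*)=([n\tau_1],[n\tau_2])$ with $0<\tau_1<\tau_2<1$. We write $\Delta=\tau_2-\tau_1$.

We say that a statement holds *for all short epidemics* if, for each $\eta>0$, there is $\Delta_0>0$ such that it holds under B whenever $\eta\le\tau_1<\tau_2\le1-\eta$ and $\Delta\le\Delta_0$.

**Theorem 3.1.** *Assume B.*

*(i) If $R_{M_\Delta}=|\delta|_{M_\Delta}$ and $\Delta\le1/3$, the estimator is consistent.*

*(ii) If $R_\Omega>|\delta|_\Omega$, there is $\varepsilon_0>0$ such that, for all short epidemics,*
$$\mathbb P\big(\widehat t_2-\widehat t_1\ge(1+\varepsilon_0)m\big)\to1,$$
*and the negative parts of both coordinates of $D_n$ are $o_P(n)$.*

*(iii) If $d=1$, the estimator is consistent for every $(\tau_1,\tau_2)$ if and only if $\vartheta(p)=(1-p)\theta_1^*+p\theta_2^*$ for all $p$.*

To describe the limit when consistency fails, we introduce the population criterion. For an interval $\mathcal A\subset[0,1]$, put
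$$\Phi(\mathcal A)=|\mathcal A|\;g\big(|\mathcal A\cap[\tau_1,\tau_2]|/|\mathcal A|\big),$$
with $\Phi(\mathcal A)=0$ if $|\mathcal A|=0$. For a window $[s,t]$ of width $w=t-s$, put
$$c(s,t)=(1-w)\Phi([s,t])-w\big\{\Phi([0,s])+\Phi([t,1])\big\}.$$
A window is *covering* if it contains $[\tau_1,\tau_2]$. On covering windows, $|c|_M$ equals
$$h_M(w)=w(1-w)|g(\Delta/w)|_M,\qquad\Delta\le w\le1.$$
The next condition says that the maximum is attained on a single ridge.

**(R)**: The function $h_{M_\Delta}$ has a unique maximizer $w^*$, and $\Delta<w^*<\min(\tau_2,1-\tau_1)$. All maximizers of $|c|_M$ are covering when $M=M_\Delta$, and this remains true after small perturbations of $(\tau_1,\tau_2,M)$.

Under (R), put $p^*=\Delta/w^*$, $v=M_\Delta g(p^*)/|g(p^*)|_{M_\Delta}$ and
$$\sigma^2=\operatorname{Var}\Big(v^\top\big[(1-w^*)H_{p^*}^{-1}G^{(1)}(1,\vartheta(p^*))+w^*H_0^{-1}G^{(1)}(1,\theta_1^*)\big]\Big).$$
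Let $U$ have the arcsine density $1/(\pi\sqrt{u(1-u)})$ on $(0,1)$.

**Theorem 3.2.** *(i) Under B and (R), if $\sigma>0$, then*
$$D_n/n\ \xrightarrow{\mathcal D}\ (w^*-\Delta)\,(U,1-U).\tag{3.1}$$
*(ii) Under (S), the hypotheses of (i) hold for all short epidemics, and $w^*\sim\sqrt{\gamma\Delta}$ as $\Delta\to0$.*

Thus the estimated duration converges to a wrong constant, while each date stays random on the scale of the whole sample. The error tends to be lopsided: with limiting probability about $0.41$, more than nine tenths of the excess falls on one side.

We now replace B by a vanishing relative duration. The statistic $\widehat Q_n$ is bounded in probability when $m=O(\sqrt n)$, by (5.2) and (5.4) below, so the range of interest is $m\gg\sqrt n$.

**Theorem 3.3.** *Assume (S) and $v_n=o(n^{4/5})$. Suppose that $t_1^*/n\to\tau\in(0,1)$, $m/n\to0$ and $m/\sqrt n\to\infty$.*

*(i) If $m/n^{3/5}\to\infty$, then*
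$$\frac{D_n}{\sqrt{\gamma nm}}\ \xrightarrow{\mathcal D}\ (U,1-U).$$

*(ii) If $m/n^{3/5}\to a\in[0,\infty)$, put $\beta=\gamma r_0^4a^5$. Then*
$$\Big(\frac{r_0m}n\Big)^2D_n\ \xrightarrow{\mathcal D}\ \operatorname*{argmax}_{x,y\ge0}\Big\{B_1(x)+B_2(y)-(x+y)-\frac\beta{x+y}\Big\},$$
*where $B_1,B_2$ are independent standard Brownian motions and the last term is omitted if $\beta=0$.*

The error is never of smaller order than $n^{4/5}$, and it always dominates $m$. For $m\ll n^{3/5}$, the two dating errors are asymptotically independent. For $m\gg n^{3/5}$, their sum is asymptotically deterministic.

These results concern the dating step only. Under B, the penalized quasi-likelihood segmentation of Diop and Kengne (2021c) has errors $O_P(1)$ under the conditions of that paper, and it can be used once the test has rejected.

## 4 Examples

### 4.1 A change in the reproduction number

Let $Y_t$ be conditionally Poisson with mean
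$$\theta\varphi_t,\qquad\varphi_t=\iota+\sum_{k=1}^q\pi_kY_{t-k},\tag{4.1}$$
where $\iota>0$ and the probability weights $\pi_k$ are known. This is the renewal model of Cori *et al.* (2013), with reproduction number $\theta$ and a constant importation term added. Let $\Theta\subset(0,1)$ be a compact interval with $\theta_1^*<\theta_2^*$ in its interior.

**Proposition 4.1.** *In model (4.1), conditions (A), (P), (D) and (S) hold, with $\gamma=(\theta_2^*-\theta_1^*)/(1-\theta_2^*)$. Under B, the estimator is consistent if and only if*
$$\Delta\ge\frac{\gamma}{1+2\gamma}.$$
*Below this threshold, (3.1) holds with $w^*=\sqrt{\gamma\Delta(1+\gamma\Delta)}-\gamma\Delta$, provided that $w^*<\min(\tau_2,1-\tau_1)$.*

Table 1 evaluates this formula. An epidemic occupying 5% of the sample is reported as occupying 21%.

*Table 1: Limit of the estimated relative duration for $(\theta_1^*,\theta_2^*)=(0.5,0.8)$ and an epidemic centered in the sample.*

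| $\Delta$ | 0.01 | 0.05 | 0.10 | 0.20 | 0.30 | 0.375 |
|---|---|---|---|---|---|---|
| $w^*$ | 0.108 | 0.209 | 0.265 | 0.324 | 0.358 | 0.375 |

The usual weights do not remove the problem. Suppose that $|C_{n,k_1,k_2}|_{\widehat\Sigma}$ is divided by $[w(1-w)]^\kappa$, where $w=(k_2-k_1)/n$. The limiting criterion on covering windows is then proportional to $[w(1-w)]^{1-\kappa}/(w+\gamma\Delta)$. It is strictly increasing at $w=\Delta$ whenever $(1-\kappa)(1+\gamma)(1-2\Delta)>1-\Delta$. In the setting of Table 1, the fully standardized version $\kappa=1/2$ is therefore inconsistent for every $\Delta<1/6$.

### 4.2 The Poisson INARCH(1) model

Let $Y_t$ be conditionally Poisson with mean $\omega+\alpha Y_{t-1}$, which is the mean specification in the data example of Diop and Kengne (2021a). Both coordinates of $\theta=(\omega,\alpha)$ are estimated, and $\theta_j^*=(\omega_j,\alpha_j)\in(0,\infty)\times(0,1)$.

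**Proposition 4.2.** *Conditions (A), (P) and (D) hold for every sufficiently large compact rectangle $\Theta\subset(0,\infty)\times[0,1)$. Moreover:*

*(i) Every rise of $\alpha$ with $\omega$ fixed, and every fall of $\omega$ with $\alpha$ fixed, satisfies $R_\Omega>|\delta|_\Omega$. The estimator is then inconsistent for all short epidemics.*

*(ii) Fix $\theta_1^*$ and let $\delta=(0,\epsilon)^\top$, with $|\epsilon|$ small enough. If $\epsilon>0$, then (S) holds, so Theorems 3.2 and 3.3 apply. If $\epsilon<0$, the estimator is consistent for all short epidemics.*

We have not determined whether (S) holds for large rises of $\alpha$ in this model.

## 5 Proofs of the main results

Below, $C$ and $c_0$ are positive constants that may change from line to line. We use three standard facts.

- The maximizer of a Brownian motion on $[0,1]$ is a.s. unique and has the law of $U$ (Lévy's arcsine law).
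- A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, a.s. has at most one maximizer (Kim and Pollard (1990), Lemma 2.6).
- Let $X_n$ converge weakly, uniformly on compact sets, to a continuous process $X$ with an a.s. unique maximizer. If $\widehat x_n$ is tight and $X_n(\widehat x_n)\ge\sup_{\mathcal K}X_n-o_P(1)$ for every compact $\mathcal K$, then $\widehat x_n$ converges in law to that maximizer. This is the argmax theorem; see the proof of Theorem 3.2.2 in van der Vaart and Wellner (1996).

### 5.1 Proof of Proposition 2.1

Fix a regime and drop the superscript. The process can be written $Y_t=\Pi_t(\lambda_t)$, with independent unit-rate Poisson processes $\Pi_t$. It is a causal function of $(\Pi_t)$ and has moments of all orders (Doukhan *et al.* (2012)).

Let a tilde indicate that $\Pi_0$ has been replaced by an independent copy. For $t\ge1$,
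$$\mathbb E|Y_t-\tilde Y_t|\le\sum_{k=1}^t\alpha_k^{(0)}\,\mathbb E|Y_{t-k}-\tilde Y_{t-k}|.$$
Choose $z>1$ with $\sum_k\alpha_k^{(0)}z^k<1$. Induction gives $\mathbb E|Y_t-\tilde Y_t|\le Cz^{-t}$. By interpolation, the decay is geometric in every $L^r$, $r<\infty$. By (A) and Hölder's inequality, the same holds for $\|\partial^i\ell_t-\partial^i\tilde\ell_t\|_\Theta$, $i=1,2$.

A centered causal sequence with $\varpi=\sum_{t\ge0}\|X_t-\tilde X_t\|_{L^r}<\infty$, $r\ge2$, satisfies the functional central limit theorem and
$$\Big\|\max_{k\le N}\Big|\sum_{t=1}^kX_t\Big|\,\Big\|_{L^r}\le C_r\varpi\sqrt N$$
(Wu (2005, 2007)). Hence $G_N(\cdot,\theta)$ converges jointly for finitely many values of $\theta$. For $r>d$, Morrey's inequality gives
$$\mathbb E\sup_x\|G_N(x,\cdot)\|^r_{C^{1-d/r}(\Theta)}\le C\int_\Theta\mathbb E\sup_x\big(\|G_N(x,\theta)\|^r+\|\partial G_N(x,\theta)\|^r\big)\,d\theta\le C.$$
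This provides both the equicontinuity in $\theta$ and the moment bound. ∎

### 5.2 Proof of Theorem 3.1

For a segment $T$, let $p(T)$ be its proportion of epidemic times, and put
$$e(T)=|T|\big\{\widehat\theta(T)-\vartheta(p(T))\big\},\qquad S(T,\theta)=\sum_{t\in T}s_t^{(j(t))}(\theta).$$

**Lemma 5.1.** *Let $\mathcal I\subset T_{1,n}$ be a deterministic segment with $N$ points. The maxima below are over all segments $T\subset\mathcal I$.*

*(i) $\mathbb E\max_T\|e(T)\|\le C\sqrt N$.*

*(ii) If $N\to\infty$, then $\max_T\|e(T)-H_{p(T)}^{-1}S(T,\vartheta(p(T)))\|=o_P(\sqrt N)$.*

*(iii) $\widehat\Sigma\to M_\Delta$ in probability under B, and $\widehat\Sigma\to\Omega$ in probability if $t_1^*/n\to\tau\in(0,1)$ and $m=o(n)$.*

**Proof.** Let $a(t)$ be the distance from $t$ to the largest of $0,t_1^*,t_2^*$ that is smaller than $t$. The arguments of $\widehat\lambda_t$ and $\lambda_t^{(j(t))}$ agree at lags below $a(t)$. By (A) and Hölder's inequality,
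$$\mathbb E\|\partial^i\widehat\ell_t-\partial^i\ell_t^{(j(t))}\|_\Theta\le Ca(t)^{1-\nu},\qquad i=1,2.\tag{5.1}$$
The same bound holds for the summands of $\widehat J$ and $\widehat I$, which is where the fifth moment is used. Each value of $a(t)$ occurs at most three times, so these bounds sum to $o(\sqrt N)$ over $\mathcal I$.

(i) By (P) and compactness, $K_p(\vartheta(p))-K_p(\theta)\ge c_0\|\theta-\vartheta(p)\|^2$ for all $p$ and $\theta$. Write $p=p(T)$ and $\Gamma=\widehat L(T,\cdot)-|T|K_p$. The definition of the QMLE gives
$$c_0|T|\,\|\widehat\theta(T)-\vartheta(p)\|^2\le\Gamma(\widehat\theta(T))-\Gamma(\vartheta(p))\le\|\partial\Gamma\|_\Theta\,\|\widehat\theta(T)-\vartheta(p)\|.$$
So $\|e(T)\|\le C\|\partial\Gamma\|_\Theta$. Up to the errors in (5.1), $\partial\Gamma$ equals $S(T,\cdot)$, which is a sum of at most three increments of the partial sums in (D). Stationarity and (D) prove (i).

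(ii) Fix $\eta>0$. For $|T|\le\eta N$, both terms are bounded by $C\|S(T,\cdot)\|_\Theta+o_P(\sqrt N)$. After division by $\sqrt N$, the maximum of this bound tends to zero in probability as $N\to\infty$ and then $\eta\to0$, because the limits in (D) are continuous.

For $|T|>\eta N$, part (i) gives $\widehat\theta(T)-\vartheta(p)=o_P(1)$ uniformly. With probability tending to one, all these estimators are interior and solve the score equation. By (5.1) and the ergodic theorem in $C(\Theta)$, the matrix $|T|^{-1}\partial^2\widehat L(T,\cdot)$ equals $-H_p+o_P(1)$ between $\vartheta(p)$ and $\widehat\theta(T)$, uniformly over these segments. A Taylor expansion of the score proves (ii).

(iii) By (i), the three QMLEs in $\widehat\Sigma$ converge to $\vartheta(0)$, $\vartheta(\Delta)$ and $\vartheta(0)$, with $\Delta=0$ in the second case. Apply (5.1) and the ergodic theorem in $C(\Theta)$. ∎

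Let $c_n$ be the function $c$ with $(\tau_1,\tau_2)$ replaced by $(t_1^*/n,t_2^*/n)$. The coefficients in $C_{n,k_1,k_2}$ sum to zero. With $w=(k_2-k_1)/n$, we therefore have the identity
$$\begin{aligned}\sqrt n\,C_{n,k_1,k_2}&=n\,c_n(k_1/n,k_2/n)+\xi(k_1,k_2),\\ \xi(k_1,k_2)&=(1-w)e(T_{k_1+1,k_2})-w\{e(T_{1,k_1})+e(T_{k_2+1,n})\}.\end{aligned}\tag{5.2}$$
Lemma 5.1 gives $\max\|\xi\|=O_P(\sqrt n)$.

The map $(x,z)\mapsto xg(z/x)$ has bounded gradient on $0\le z\le x$, so $c$ is Lipschitz in $(s,t,\tau_1,\tau_2)$. Under B, it follows that $n^{-1/2}|C_{n,k_1,k_2}|_{\widehat\Sigma}-|c(k_1/n,k_2/n)|_{M_\Delta}=o_P(1)$ uniformly. Since $\mathcal T_n/n$ becomes dense in the set of windows,
$$\operatorname{dist}\big((\widehat t_1,\widehat t_2)/n,\ \operatorname{argmax}|c|_{M_\Delta}\big)=o_P(1).\tag{5.3}$$

It remains to locate the maximizers of $|c|_M$. Consider a window of width $w$ that contains a fraction $\mu$ of the epidemic. Then $w\ge\mu\Delta$ and $1-w\ge(1-\mu)\Delta$. Put
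$$F=w\mu+(1-w)(1-\mu).$$
The triangle inequality gives
$$|c|_M\le\Delta\big[(1-w)\mu\,r_M(\mu\Delta/w)+w(1-\mu)R_M\big]\le\Delta R_M(1-F).\tag{5.4}$$
The first inequality is an equality on covering windows.

**Lemma 5.2.** *Let $V=\max h_M$ and $\varepsilon=\min(1/4,\tau_1,1-\tau_2)$.*

*(i) If $R_M=|\delta|_M$ and $\Delta\le1/3$, then $[\tau_1,\tau_2]$ is the only maximizer of $|c|_M$.*

*(ii) If $V>(1-\varepsilon)\Delta R_M$, then every maximizer of $|c|_M$ is covering.*

**Proof.** (i) The true window has value $\Delta(1-\Delta)R_M$, so it suffices to show that $F>\Delta$ for every other window. If $\mu\ge1/2$, then $F$ is nondecreasing in $w$, and $w\ge\mu\Delta$ yields
$$F-\Delta\ge(1-\mu)\{1-\Delta(1+2\mu)\}.$$
This is positive unless $\mu=1$. In that case $F=w$, which equals $\Delta$ only at the true window.

If $\mu<1/2$, apply the same argument to $(1-\mu,1-w)$. Equality would require $\mu=0$ and $w=1-\Delta$. This is impossible, because $\mu=0$ implies $w\le\max(\tau_1,1-\tau_2)<1-\Delta$.

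(ii) Suppose that a maximizer has $\mu<1$. Then $1-w\ge\min(\tau_1,1-\tau_2)\ge\varepsilon$, while (5.4) gives $F<\varepsilon$. As $F$ is a convex combination of $w$ and $1-w$, we get $w<1/4$. Then $F\ge\frac34(1-\mu)$ gives $\mu>2/3$.

Compare with a covering window that has the same proportion of epidemic times. Its width is $\tilde w=w/\mu\in[\Delta,3/8)$, so $V\ge\Delta(1-\tilde w)r_M(\mu\Delta/w)$. Also $\Delta R_M<4V/3$. By (5.4),
$$\frac{|c|_M}V\le\frac{(1-w)\mu}{1-\tilde w}+\frac43w(1-\mu)=1-(1-\mu)\Big[1-\frac w{1-\tilde w}-\frac43w\Big].$$
The bracket exceeds $1-\frac25-\frac13>0$. Hence $|c|_M<V$, a contradiction. ∎

Part (i) of the theorem follows from (5.3) and Lemma 5.2(i).

For part (ii), note that
$$h_M(\Delta/p)=\Delta(1-\Delta/p)\,r_M(p),\qquad\Delta\le p\le1.\tag{5.5}$$
Take $M=M_\Delta$ and let $\Delta\to0$. Then $V/\Delta\to R_\Omega$, so Lemma 5.2(ii) applies to all short epidemics. Moreover, the values of $p$ that maximize (5.5) approach the set $\operatorname{argmax}r_\Omega$. This compact set does not contain $1$, so the maximizing widths eventually exceed $(1+2\varepsilon_0)\Delta$ for some $\varepsilon_0>0$. We conclude by (5.3).

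For part (iii), the scalar $M$ plays no role. Suppose first that $g(p)=p\delta$. Then $c=\Delta(\mu-w)\delta$ and
$$-(1-\mu)(1-\Delta)\le\mu-w\le\mu(1-\Delta).$$
As in Lemma 5.2(i), $|\mu-w|=1-\Delta$ only at the true window. This gives consistency.

Conversely, assume consistency for every $(\tau_1,\tau_2)$. By part (ii), $|g(p)|\le p|\delta|$. Now fix $p\in(0,1)$, take $\tau_1=1-\tau_2=(1-p)s$, and consider the window $[s,1-s]$. There $c=2s(1-2s)(\delta-g(p))$, whereas at the true window $|c|\le2s(1-p)|\delta|$. By (5.3), the true window must be a maximizer. Letting $s\to0$ gives $|\delta-g(p)|\le(1-p)|\delta|$. Together, the two inequalities force $g(p)=p\delta$. ∎

### 5.3 Proof of Theorem 3.2

(i) Put $b=w^*-\Delta$. By (5.3) and (R), the rescaled estimator approaches the ridge
$$\mathcal R=\{(\tau_1-x,\ \tau_2+b-x):0\le x\le b\}.$$
On $\mathcal R$, the lengths of all three segments are bounded away from zero.

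The error in $\widehat\Sigma$ may be much larger than $n^{-1/2}$, so we keep $\widehat\Sigma$ in the drift. On covering windows, $|c_n|_{\widehat\Sigma}$ depends only on $k=k_2-k_1$. Let $\tilde k$ be an integer that maximizes it. By uniqueness of $w^*$, $\tilde k/n\to w^*$ in probability. By the second part of (R) and the Lipschitz property, all covering windows of length $\tilde k$ satisfy
$$n|c_n|_{\widehat\Sigma}\ge n\max_{s,t}|c_n(s,t)|_{\widehat\Sigma}-O_P(1).\tag{5.6}$$
With probability tending to one, these windows belong to $\mathcal T_n$. Choose $\eta_n\to0$ so slowly that, with probability tending to one, they and the estimator lie within $\eta_n$ of $\mathcal R$ after rescaling.

We use the elementary expansion
$$|z+\xi|_M=|z|_M+\frac{z^\top M\xi}{|z|_M}+O\Big(\frac{|\xi|_M^2}{|z|_M}\Big).\tag{5.7}$$
Together with (5.2), it gives, uniformly on the $\eta_n$-neighborhood of $\mathcal R$,
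$$\sqrt n\,|C_{n,k_1,k_2}|_{\widehat\Sigma}=n|c_n|_{\widehat\Sigma}+v^\top\xi(k_1,k_2)+o_P(\sqrt n).$$
On this neighborhood, the epidemic proportions of the three segments tend to $0$, $p^*$ and $0$. The middle segment contains all but $O(n\eta_n+1)$ epidemic times. Lemma 5.1(ii) and the equicontinuity implied by (D) therefore give
$$v^\top\xi(k_1,k_2)=\Xi_n+\sum_{t=k_1+1}^{k_2}\zeta_t+o_P(\sqrt n),$$
where
$$\zeta_t=v^\top\big[(1-w^*)H_{p^*}^{-1}s_t^{(1)}(\vartheta(p^*))+w^*H_0^{-1}s_t^{(1)}(\theta_1^*)\big],$$
$$\Xi_n=v^\top\Big[(1-w^*)H_{p^*}^{-1}\sum_{t=t_1^*+1}^{t_2^*}(s_t^{(2)}-s_t^{(1)})(\vartheta(p^*))-w^*H_0^{-1}\sum_{t=1}^ns_t^{(1)}(\theta_1^*)\Big].$$
The term $\Xi_n$ does not depend on the window.

For $x\in[0,b]$, let $X_n(x)$ be $n^{-1/2}$ times the sum of $\zeta_t$ over $n(\tau_1-x)<t\le n(\tau_2+b-x)$. Let $\widehat x$ be the point of $[0,b]$ closest to $(t_1^*-\widehat t_1)/n$. Comparing the estimator with the windows in (5.6) yields
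$$X_n(\widehat x)\ge\max_{[0,b]}X_n-o_P(1).$$
The two ends of the window move in the disjoint intervals $[\tau_1-b,\tau_1]$ and $[\tau_2,\tau_2+b]$. By (D), $X_n-X_n(0)$ converges to $\sigma$ times the sum of two independent Brownian motions. Hence $\widehat x$ converges in law to $bU$. Since $D_n/n=(\widehat x,b-\widehat x)+o_P(1)$, this proves (3.1).

(ii) As shown after (5.5), the hypothesis of Lemma 5.2(ii) holds for all short epidemics. It is a strict inequality between continuous functions of $(\tau_1,\tau_2,M)$, which gives the second part of (R).

By (S), the maximizers $p$ of (5.5) tend to zero with $\Delta$. They exceed $\Delta$, so they solve the first-order condition
$$(p-\Delta)\psi(p)=\Delta,\qquad\psi(p)=-\frac{p\,r'_{M_\Delta}(p)}{r_{M_\Delta}(p)}=-\frac{\rho(p)^\top M_\Delta\{g'(p)-\rho(p)\}}{|\rho(p)|^2_{M_\Delta}}.$$
Since $g$ is $C^2$, the function $\rho$ is $C^1$, and so is $\psi$ near zero. We have $\psi(0)=0$, and $\psi'(p)\to\gamma$ as $(p,\Delta)\to(0,0)$. So for some fixed $p_0>0$ and all small $\Delta$, the left-hand side is strictly increasing on $(\Delta,p_0)$. The maximizer $p^*$ is thus unique and satisfies $p^*\sim\sqrt{\Delta/\gamma}$. Therefore $w^*\sim\sqrt{\gamma\Delta}$, and (R) holds.

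Finally, $G^{(1)}(1,\theta_1^*)$ has covariance $I_0$ by the martingale central limit theorem, and $v\to v_0:=\Omega\rho(0)/r_0$. By continuity of $G^{(1)}$,
$$\sigma^2\to v_0^\top H_0^{-1}I_0H_0^{-1}v_0=v_0^\top\Omega^{-1}v_0=1.\tag{5.8}$$
So $\sigma>0$ for small $\Delta$. ∎

### 5.4 Proof of Theorem 3.3

Let $N=\sqrt{\gamma nm}$ in case (i) and $N=(n/(r_0m))^2$ in case (ii). Put
$$a_n=r_0mN/n,\qquad\beta_n=\gamma nm/N^2.$$
In case (i), $\beta_n=1$ and $\sqrt N=o(a_n)$. In case (ii), $\beta_n\to\beta$ and $\sqrt N=a_n$. In both cases, $m+v_n=o(N)$, $N=o(n)$ and $a_n=o(m)$.

Write $\widehat r=r_{\widehat\Sigma}$. We use (S), the continuity of $\rho'$ and Lemma 5.1(iii). With probability tending to one, $\widehat r(p)\le\widehat r(0)-c_0p$ on $[0,1]$. Moreover, $\widehat r(0)-\widehat r(p)=(r_0\gamma+o_P(1))p$ uniformly on any interval shrinking to zero.

For a window $T=T_{k_1+1,k_2}$ of length $k$, define $w$, $\mu$ and $F$ as before, relative to $c_n$. Put $u=k/N$ and
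$$Z=\sqrt n\,|C_{n,k_1,k_2}|_{\widehat\Sigma}-m\widehat r(0),\qquad Z^0=n|c_n|_{\widehat\Sigma}-m\widehat r(0).$$
The first inequality in (5.4) becomes
$$Z^0\le-m\widehat r(0)F-(1-w)\mu m\{\widehat r(0)-\widehat r(\mu m/k)\},\tag{5.9}$$
with equality on covering windows. It has two consequences. If $\mu\ge1/2$ and $w\le1/2$, then
$$Z^0\le-c_0a_n(u+\beta_n/u).\tag{5.10}$$
If $\mu\to1$ and $u$ stays in a compact subset of $(0,\infty)$, then
$$Z^0\le-a_n\{u+\beta_n/u+o_P(1)\},\tag{5.11}$$
again with equality on covering windows. Below, hats denote values at the estimator.

**Step 1: rough localization.** A covering window of length $[N]$ belongs to $\mathcal T_n$. It has $Z=O_P(a_n)$, by (5.11) and Lemma 5.1(i). Thus $\widehat Z\ge-O_P(a_n)$. Since $\max\|\xi\|=O_P(\sqrt n)=o_P(m)$, (5.9) gives $\widehat F=o_P(1)$. For non-covering windows, $1-w$ is bounded away from zero. It follows that $\widehat\mu\to1$ and $\widehat w\to0$ in probability.

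**Step 2: $\widehat u=O_P(1)$.** The outer segments contribute $w\,O_P(\sqrt n)=o_P(wm)$ to $\xi$. So with probability tending to one, all windows with $\mu\ge1/2$ satisfy
$$Z\le-a_nu/4+C\|e(T)\|.$$
Those with $2^l<u\le2^{l+1}$, $l\ge0$, lie in a deterministic segment of at most $2^{l+3}N$ points. By Lemma 5.1(i) and Markov's inequality, the probability that one of them has $C\|e(T)\|\ge2^la_n/8$ is at most
$$C\sqrt{2^lN}/(2^la_n)\le C2^{-l/2}.$$
Summing over $l\ge l_0$ gives
$$\mathbb P(\widehat u>2^{l_0})\le\mathbb P(\widehat Z<-2^{l_0}a_n/8)+C2^{-l_0/2}+o(1).$$
By Step 1, $\widehat u$ is tight.

**Step 3: local expansion.** Put $x=(t_1^*-k_1)_+/N$ and $y=(k_2-t_2^*)_+/N$. Let $\zeta_t=v_0^\top H_0^{-1}s_t^{(1)}(\theta_1^*)$, a martingale difference with variance one by the identity in (5.8). Define
$$B_{1,n}(x)=N^{-1/2}\!\!\sum_{t_1^*-Nx<t\le t_1^*}\!\!\zeta_t,\qquad B_{2,n}(y)=N^{-1/2}\!\!\sum_{t_2^*<t\le t_2^*+Ny}\!\!\zeta_t.$$
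By (D) and stationarity, $(B_{1,n},B_{2,n})$ converges weakly to $(B_1,B_2)$, uniformly on compact sets.

Consider the windows with $\mu\ge1/2$ and $u\le\bar u$, for a fixed $\bar u$. For these, $u=x+y+o(1)$ and $\xi=e(T)+o_P(\sqrt N)$. We claim that, uniformly,
$$Z=Z^0+\sqrt N\,\{B_{1,n}(x)+B_{2,n}(y)+o_P(1)\}.\tag{5.12}$$

If $k\le\sqrt{mN}$, then $k=o(N)$. Both $\xi$ and the sums of $\zeta_t$ are then $o_P(\sqrt N)$, by Lemma 5.1(ii) and (D), so (5.12) holds.

If $k>\sqrt{mN}$, then $p(T)\to0$ and $nc_n=\mu m(\rho(0)+o(1))$. Sums of centered scores over epidemic times are $O_P(\sqrt m)$, so Lemma 5.1(ii) and (D) give
$$e(T)=H_0^{-1}\sum_{t\in T}s_t^{(1)}(\theta_1^*)+o_P(\sqrt N).$$
Now (5.7) proves (5.12), since its remainder is $O_P(N/m)=o_P(\sqrt N)$.

Note also that $D_n/N=(\widehat x,\widehat y)+o_P(1)$, because the estimated window meets the epidemic and $m=o(N)$.

**Step 4: case (ii).** Here $a_n=\sqrt N$. Suppose that $\beta>0$. Then (5.10), (5.12) and $\widehat Z\ge-O_P(a_n)$ give $1/\widehat u=O_P(1)$. So $(\widehat x,\widehat y)$ is tight in $[0,\infty)^2\setminus\{0\}$. Compare the estimator with covering windows, using (5.11) and (5.12). The function
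$$B_{1,n}(x)+B_{2,n}(y)-(x+y)-\beta/(x+y),$$
evaluated at $(\widehat x,\widehat y)$, is at least its supremum over any compact subset of that domain, up to $o_P(1)$. The argmax theorem applies.

If $\beta=0$, drop the last term of (5.9) to get $Z^0\le-a_n(\widehat u+o_P(1))$ at the estimator. The same comparison holds with compact sets that avoid the origin. By equicontinuity, it extends to all compact subsets of $[0,\infty)^2$, and the argmax theorem applies again.

**Step 5: case (i).** Now $\sqrt N=o(a_n)$ and $\beta_n=1$. Since $u+1/u$ is uniquely minimized at $1$, (5.10)–(5.12) give $\widehat u\to1$ in probability.

Let $\tilde k$ be an integer that maximizes $Z^0$ over covering windows. By (5.9), $\tilde k=O_P(N)$, and then (5.10) and (5.11) give $\tilde k/N\to1$ in probability. For $c_n$ and $M=\widehat\Sigma$, the ratio $V/(\Delta R_M)$ of Lemma 5.2 equals $1-O_P(a_n/m)$, which tends to one. So Lemma 5.2(ii) applies, and (5.6) holds for the covering windows of length $\tilde k$.

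Comparing the estimator with these windows in (5.12), we obtain
$$B_{1,n}(\widehat x)+B_{2,n}(\widehat y)\ge\max_{0\le x\le1}\{B_{1,n}(x)+B_{2,n}(1-x)\}-o_P(1),$$
with $\widehat x+\widehat y\to1$ in probability. The process $B_1(x)+B_2(1-x)-B_2(1)$ is $\sqrt2$ times a Brownian motion on $[0,1]$. Hence $(\widehat x,\widehat y)$ converges in law to $(U,1-U)$. ∎

### 5.5 Proof of Proposition 4.1

Condition (A) is immediate, and (D) follows from Proposition 2.1. In regime $j$ we have $\mathbb E\varphi_0=\iota/(1-\theta_j^*)$, and $K^{(j)}(\theta)=(\theta_j^*\log\theta-\theta)\,\mathbb E\varphi_0$ up to a constant. Therefore
$$g(p)=\delta\,\frac{(1+\gamma)p}{1+\gamma p},$$
which gives (P) and (S). With $M=1$,
$$h(w)=\delta(1+\gamma)\Delta\,\frac{w(1-w)}{w+\gamma\Delta}.$$
Its derivative has the sign of $\gamma\Delta-2\gamma\Delta w-w^2$. So $h$ has the unique maximizer $\bar w=\max(\Delta,w^*)$ on $[\Delta,1]$, with $w^*$ as in the statement. We have $w^*>\Delta$ exactly when $\Delta<\gamma/(1+2\gamma)$.

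We now examine the other windows. The function $g$ is increasing and strictly concave, and $g(p)\ge p\delta$.

- If $w\ge\Delta$, then $c\le h(w)$, with equality only for covering windows.
- If $w<\Delta$, then $c\le\delta w(1-w)-\delta w(\Delta-w)=\delta w(1-\Delta)<h(\Delta)$.

For the opposite sign, concavity gives
$$-c\le w(1-w)\,g\Big(\frac{(1-\mu)\Delta}{1-w}\Big)-(1-w)\delta\mu\Delta.$$
The two bounds above apply to this expression with $1-w$ in place of $w$. Thus $-c\le h(\bar w)$. Equality requires $1-w=\bar w$ and $\mu=0$. By strict concavity, it also requires that one outer interval be empty. The other then contains the epidemic, so $\bar w\ge\min(\tau_2,1-\tau_1)$. This cannot happen if $\bar w=\Delta$, or under the proviso of the proposition.

Hence the true window is the unique maximizer of $|c|$ when $\bar w=\Delta$, and is not a maximizer otherwise. By (5.3), this proves the threshold. Below the threshold and under the proviso, (R) holds, since both conditions are open.

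Finally, the sum of $s_t^{(1)}(\theta)$ over $t\le N$ equals $(1/\theta-1)\sum_{t\le N}(Y_t^{(1)}-\mathbb EY_0^{(1)})+O_P(1)$. So $G^{(1)}(1,\vartheta(p^*))$ is a positive multiple of the nondegenerate variable $G^{(1)}(1,\theta_1^*)$. Hence $\sigma>0$, and Theorem 3.2(i) applies. ∎

### 5.6 Proof of Proposition 4.2

Write $X=Y_{-1}$ and $\mathbf x=(1,X)^\top$. Under $\mathbb E_p$, the pair $(X,Y_0)$ charges every point of $\mathbb N_0^2$. So $K_p$ is strictly concave on $(0,\infty)\times[0,\infty)$, and tends to $-\infty$ as $\omega\to0$ or $\|\theta\|\to\infty$. It therefore has a unique maximizer on this set.

At the best point with $\alpha=0$, we have $\partial_\alpha K_p=\operatorname{Cov}_p(X,Y_0)/\mathbb E_pY_0>0$. Thus the maximizer has $\alpha>0$. The equation $\theta^\top\partial K_p=0$ reads $\mathbb E_pY_0=\omega+\alpha\mathbb E_pY_0$, so $\alpha<1$. The maximizers consequently form a smooth compact curve in $(0,\infty)\times(0,1)$. Any rectangle as in the statement that contains this curve in its interior satisfies (A), (P) and (D).

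Let $A_j(\theta)$ be the expectation of $\mathbf x\mathbf x^\top/(\theta^\top\mathbf x)$ in regime $j$. Put $\Lambda=A_2-A_1$ and $\bar A=A_1+p\Lambda$. Then $\partial K^{(j)}(\theta)=A_j(\theta)(\theta_j^*-\theta)$, and $\Omega=A_1(\theta_1^*)$ because $I_0=J_0$. The score equation gives
$$\rho(p)=\delta+(1-p)\bar A^{-1}\Lambda\,\delta,\tag{5.13}$$
with the matrices evaluated at $\vartheta(p)$.

(i) By (5.13),
$$\delta^\top\Omega\rho(0)-|\delta|_\Omega^2=\delta^\top\Lambda(\theta_1^*)\delta=\mathbb E\phi(X^{(2)})-\mathbb E\phi(X^{(1)}),\qquad\phi(X)=\frac{(\delta^\top\mathbf x)^2}{\omega_1+\alpha_1X}.$$
Build both regimes on the same Poisson processes. For a rise of $\alpha$, we have $X^{(2)}\ge X^{(1)}$ and $\phi$ is strictly increasing. For a fall of $\omega$, we have $X^{(2)}\le X^{(1)}$ and $\phi$ is strictly decreasing. The two means differ, so the right-hand side is positive in both cases. The Cauchy–Schwarz inequality gives $r_\Omega(0)>|\delta|_\Omega$.

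(ii) In this coupling, $X^{(2)}-X^{(1)}$ has the sign of $\epsilon$, and its mean is $\omega_1\epsilon/\{(1-\alpha_1)(1-\alpha_2)\}$. The function $x^2/(\omega_1+\alpha_1x)$ is convex, so its increments on $\mathbb N_0$ are at least $1/(\omega_1+\alpha_1)$. Hence
$$\epsilon^{-3}\,\delta^\top\Lambda(\theta_1^*)\delta\ge\frac{\omega_1}{\omega_1+\alpha_1}.\tag{5.14}$$

Since $\alpha_1>0$, the entries of $\mathbf x\mathbf x^\top/(\theta^\top\mathbf x)$ and their $\theta$-derivatives are Lipschitz in $X$, uniformly for $\theta$ near $\theta_1^*$. So $\Lambda$ and $\partial\Lambda$ are $O(|\epsilon|)$ there, and $\partial K^{(2)}-\partial K^{(1)}$ is too. By strict concavity, $\vartheta(p)\to\theta_1^*$ uniformly in $p$ as $\epsilon\to0$. Then
$$\vartheta'(p)=H_p^{-1}(\partial K^{(2)}-\partial K^{(1)})(\vartheta(p))=O(|\epsilon|).$$
Along the curve, $\bar A^{-1}\Lambda$ therefore equals $\Omega^{-1}\Lambda(\theta_1^*)+O(\epsilon^2)$, and its derivative in $p$ is $O(\epsilon^2)$. Differentiating (5.13) gives, uniformly on $[0,1]$,
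$$\tfrac12(r_\Omega^2)'(p)=\rho(p)^\top\Omega\rho'(p)=-\delta^\top\Lambda(\theta_1^*)\delta+O(\epsilon^4).$$
By (5.14), for small $\epsilon>0$ we get $r_\Omega'<0$ on $[0,1]$, which proves (S).

For small $\epsilon<0$ we get $r_\Omega'>0$ on $[0,1]$. The same holds for $r_{M_\Delta}$ when $\Delta$ is small. Then $R_{M_\Delta}=|\delta|_{M_\Delta}$, and Theorem 3.1(i) gives consistency. ∎
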